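\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\boldsymbol{\beta}_{\varepsilon,\alpha}}

\title{A short proof of the non-asymptotic and asymptotic bounds\\ in minimax signal detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a signal lying in an ellipsoid, in a Gaussian sequence model that covers direct and inverse problems. Marteau and Sapatinas summarize this theory in two theorems: non-asymptotic bounds on the minimax separation radius, and sharp asymptotics for the minimax second kind error probability. We prove both from the classical second moment bound and the Laplace transform of a weighted chi-square statistic. Multiplying two values of the transform bounds the error of the test, with no quantile estimate. Two other values give the sharp lower bound, with no expansion of the log-likelihood ratio. The two constants printed in the non-asymptotic theorem must be squared for it to be true. We prove it in this form, with a smaller upper constant.

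\medskip\noindent
{\bf AMS subject classifications:} 62G10, 62C20.

\medskip\noindent
{\bf Keywords and phrases:} Gaussian sequence model, inverse problems, Laplace transform, minimax signal detection, second moment method.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_j=b_j\theta_j+\eps\,\xi_j,\qquad j\in\N=\{1,2,\dots\}.
\end{equation}
The numbers $b_j>0$ and the noise level $\eps>0$ are known, the $\xi_j$ are independent $\mathcal N(0,1)$ variables, and the question is whether the signal $\theta\in l^2(\N)$ vanishes. The problem is direct if $b_j\equiv1$, well-posed if $\inf_j b_j>0$, and ill-posed if $b_j\to0$. Below, $(b_j)$ is an arbitrary positive sequence.

The minimax theory as $\eps\to0$ goes back to Ermakov \cite{E} and Ingster \cite{I} (see also \cite{IS}), and was developed for inverse problems in \cite{ISS}. Bounds for fixed $\eps$ are due to Baraud \cite{B} in the direct case and to Laurent, Loubes and Marteau \cite{LLM} in general. Marteau and Sapatinas \cite{MS} brought the two approaches together in their Theorems 4.1 and 4.2, relying on \cite{LLM} and \cite{ISS} for the principal estimates. More recently, detection radii for general sets of shifts were studied in \cite{APV} and characterized in \cite{ZW} by means of a Gaussian reverse H\"older inequality; this characterization holds up to constant factors.

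Our purpose is to give a short and complete proof of both theorems of \cite{MS}. We keep the classical tests, the classical prior and the convexity argument of \cite{IS,ISS}, and we replace the two laborious steps.
\begin{itemize}
\item For the upper bound, we multiply a Markov inequality under the null hypothesis by one under the alternative. The threshold of the test cancels, and so does its centering. Products of this kind go back to Chernoff \cite{Ch} and underlie the detectors of \cite{GJN,JN}. Here Bernoulli's inequality bounds the product explicitly, for all weights and all pairs of error probabilities.
\item For the sharp lower bound, we show that the likelihood ratio is close in $L^2$ to an exponential of the test statistic, by expanding a square. This is the principle of Janson's second moment method \cite{J}; see \cite{BM} for a Gaussian version. Moitra and Wein \cite{MW} likewise show that a test matching the second moment is optimal. In the present model all three terms of the square are already at hand.
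\end{itemize}

Section \ref{s:setting} describes the testing problem and recalls the existing proofs. Section \ref{s:control} contains the lower and upper bounds. Section \ref{s:results} deduces the two theorems, explains the correction of the constants (Remark \ref{r:constants}) and derives the separation rate. Section \ref{s:concl} concludes.

We write $\Prob_\theta$ for the law of the observations, $\|\cdot\|$ for the $l^2$-norm, $\Phi$ for the standard Gaussian distribution function, $t_\gamma=\Phi^{-1}(\gamma)$ and $\ell_\gamma=\ln(1/\gamma)$. We also set
\[
\sigma_j=\frac{\eps}{b_j},\qquad Z_j=\frac{Y_j}{\eps}=\frac{\theta_j}{\sigma_j}+\xi_j,\qquad x_j=x_j(\theta)=\frac{\theta_j^2}{\sigma_j^2}.
\]
The symbols $o(1)$ and $\mathcal O(1)$ refer to $\eps\to0$. Statements of \cite{MS} are quoted from its arXiv text.

\section{Minimax signal detection}\label{s:setting}

Let $0<a_1\le a_2\le\cdots$ tend to infinity. For $r>0$, we test $H_0:\theta=0$ against
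\[
H_1:\ \theta\in\Theta_a(r)=\Big\{\theta:\ \sum_j a_j^2\theta_j^2\le1,\ \ \sum_j\theta_j^2\ge r^2\Big\}.
\]
This set is non-empty exactly when $r\le1/a_1$; a supremum over the empty set is $0$. A test is a measurable function $\psi$ of the observations with values in $[0,1]$. It has level $\alpha\in\,]0,1[$ if $\E_0\psi\le\alpha$. All the tests that we construct take values in $\{0,1\}$, so the results hold whether or not randomization is allowed.

\begin{definition}
The minimax second kind error probability is
\[
\Risk(r)=\inf_{\psi:\ \E_0\psi\le\alpha}\ \sup_{\theta\in\Theta_a(r)}\E_\theta(1-\psi).
\]
\end{definition}

The test $\mathbf 1\{|Z_1|>t_{1-\alpha/2}\}$ has power at least $\alpha$ everywhere, so that
\begin{equation}\label{trivial}
\Risk(r)\le1-\alpha .
\end{equation}

\subsection{The non-asymptotic approach}

Here $\eps$ is fixed, and a second kind error probability $\beta\in\,]0,1[$ is prescribed.

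\begin{definition}
The minimax separation radius $\tilde r_\eps$ is the infimum of the $r>0$ for which some $\alpha$-level test $\psi$ satisfies $\E_\theta(1-\psi)\le\beta$ for all $\theta\in\Theta_a(r)$.
\end{definition}

The test above gives $\tilde r_\eps=0$ if $\alpha+\beta\ge1$, so we assume $\alpha+\beta<1$. The bounds on $\tilde r_\eps$ involve
\[
V_D=\eps^2\Big(\sum_{j=1}^Db_j^{-4}\Big)^{1/2}=\Big(\sum_{j=1}^D\sigma_j^4\Big)^{1/2}
\]
and the constants of \cite{MS},
\begin{align}
c=c(\alpha,\beta)&=\big(2\ln(1+4(1-\alpha-\beta)^2)\big)^{1/4},\label{c}\\
C=C(\alpha,\beta)&=\sqrt{2\ell_\beta}+\sqrt{2(\ell_\alpha+\ell_\beta)}+\sqrt2\,\big(\sqrt{\ell_\alpha}+\sqrt{\ell_\beta}\big)^{1/2}.\label{C}
\end{align}

\subsection{The asymptotic approach}

Here radii $r_\eps\in\,]0,1/a_1]$ are given and $\eps\to0$. The behavior of $\Risk(r_\eps)$ is described by the extremal problem
\begin{equation}\label{extremal}
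u_\eps^2=\min_{\theta\in\Theta_a(r_\eps)}\frac1{2\eps^4}\sum_jb_j^4\theta_j^4=\min_{\theta\in\Theta_a(r_\eps)}\frac{\|x(\theta)\|^2}2 .
\end{equation}
The set $\Theta_a(r_\eps)$ is compact in $l^2$ because $a_j\to\infty$. The functional is lower semicontinuous, and finite at $(r_\eps,0,0,\dots)$. Hence a minimizer $\bar\theta$ exists, and $0<u_\eps<\infty$. With $\bar x=x(\bar\theta)$, the \emph{Ingster filter} and its largest weight are
\begin{equation}\label{ingster}
\omega_{j,r_\eps}=\frac{\bar x_j}{\sqrt2\,\|\bar x\|},\qquad \omega_{0,r_\eps}=\sup_{j\in\N}\omega_{j,r_\eps}.
\end{equation}

\subsection{A brief account of the existing proofs}

In \cite{LLM,MS}, the upper bound on $\tilde r_\eps$ is obtained by comparing a quantile of the test statistic under $H_0$ with one under $H_1$. This takes two deviation inequalities, for central and for non-central weighted chi-square variables. One then solves an inequality in which the signal appears on both sides. Proposition \ref{p:product} replaces these three steps, and it also settles the regime $u_\eps\to\infty$.

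In \cite{ISS,MS}, the sharp lower bound rests on a stochastic expansion of the log-likelihood ratio, a bound on its remainder and a change of measure. The sharp upper bound uses Lyapunov's condition under both hypotheses. Here the lower bound comes from the single line \eqref{square}, and asymptotic normality is read from the same Laplace transform.

\section{Control of the lower and upper bounds}\label{s:control}

\subsection{Control of the lower bounds}

The following bound is classical \cite{I,B}. We include its proof.

\begin{proposition}\label{p:lower}
Let $\theta\in\Theta_a(r)$ with $x=x(\theta)\in l^2$. Let $\Prob_\pi$ be the law of the observations when the $\theta_j$ are multiplied by independent uniform signs. Then $\Prob_\pi$ has a density $L$ with respect to $\Prob_0$, and
\[
\E_0L^2\le e^{\|x\|^2/2},\qquad \Risk(r)\ge1-\alpha-\tfrac12\big(e^{\|x\|^2/2}-1\big)^{1/2}.
\]
\end{proposition}

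\begin{proof}
The likelihood ratio of the first $n$ observations is $L_n=\prod_{j\le n}e^{-x_j/2}\cosh(\sqrt{x_j}\,Z_j)$, and
\[
\E_0L_n^2=\prod_{j\le n}\cosh x_j\le e^{\|x\|^2/2}.
\]
So the martingale $L_n$ converges in $L^2(\Prob_0)$, and its limit is the density $L$. Changes of sign preserve $\Theta_a(r)$, and every test satisfies
\[
\E_\pi\psi-\E_0\psi=\E_0\big[(L-1)(\psi-\tfrac12)\big]\le\tfrac12(\E_0L^2-1)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Control of the upper bounds}

\subsubsection{Quadratic tests and their Laplace transform}

A \emph{filter} is a sequence of weights $\omega_j\ge0$ with $\sum_{j\in\N}\omega_j^2=1/2$. Put $\omega_0=\sup_{j\in\N}\omega_j$ and
\[
T_n=\sum_{j\le n}\omega_j(Z_j^2-1),\qquad T=\limsup_{n\to\infty}T_n,\qquad h=h(\theta)=\sum_j\omega_jx_j .
\]

\begin{proposition}\label{p:laplace}
If $h<\infty$, then $T_n$ converges $\Prob_\theta$-almost surely and, for every real $s<1/(2\omega_0)$,
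\begin{equation}\label{laplace}
\E_\theta e^{sT}=\prod_j\frac{e^{-s\omega_j}}{\sqrt{1-2s\omega_j}}\,\exp\Big(\frac{s\omega_jx_j}{1-2s\omega_j}\Big).
\end{equation}
If $h=\infty$, then $T=+\infty$ almost surely.
\end{proposition}

\begin{proof}
Completing the square gives $\E e^{v(\mu+\xi_1)^2}=(1-2v)^{-1/2}e^{v\mu^2/(1-2v)}$ for $v<1/2$. This is \eqref{laplace} for $T_n$, with the product restricted to $j\le n$. It only remains to let $n\to\infty$.

If $h<\infty$, the means and variances of the independent summands are summable, so $T_n$ converges. The logarithm of the $j$th factor is $\mathcal O(\omega_j^2+\omega_jx_j)$, so the product converges. It also converges at $(1+\eta)s$ for small $\eta>0$, whence $e^{sT_n}$ is uniformly integrable. If $h=\infty$, the finite formula gives $\E_\theta e^{-T_n}\to0$, and Fatou's lemma gives $\E_\theta e^{-T}=0$.
\end{proof}

Under $\Prob_0$, the variable $T$ has a density, because one of its independent summands does. We may therefore choose $q$ with $\Prob_0(T>q)=\alpha$. The test attached to the filter is
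\[
\Psi=\mathbf 1\{T>q\}.
\]

\subsubsection{Non-asymptotic control: a product of two Markov inequalities}

\begin{proposition}\label{p:product}
For every filter, every $\theta$ and all real numbers $0<\lambda<1\le k$,
\begin{equation}\label{product}
\alpha\,\Prob_\theta(\Psi=0)^k\le\frac1{\sqrt{1-\lambda^2}}\exp\Big(-\frac{h(\theta)}{\sqrt2\,(1/\lambda+1/k)}\Big).
\end{equation}
In particular, $\Prob_\theta(\Psi=0)\le\beta$ whenever $\sqrt2\,h(\theta)>K$, where
\begin{equation}\label{K}
K=K(\alpha,\beta)=\inf_{0<\lambda<1\le k}\Big(\frac1\lambda+\frac1k\Big)\Big(2\ell_\alpha+2k\ell_\beta+\ln\frac1{1-\lambda^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $h<\infty$. Let $s=\lambda/\sqrt2$ and $v_j=2s\omega_j$, so that $\sum_jv_j^2=\lambda^2$ and $v_j\le\lambda$. By Markov's inequality,
\[
\alpha\le e^{-sq}\,\E_0e^{sT},\qquad \Prob_\theta(T\le q)^k\le e^{sq}\big(\E_\theta e^{-sT/k}\big)^k.
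\]
Multiply these inequalities and insert \eqref{laplace}:
\[
\alpha\,\Prob_\theta(T\le q)^k\le\prod_j\big[(1-v_j)(1+v_j/k)^k\big]^{-1/2}\ \exp\Big(-\frac{sh}{1+\lambda/k}\Big).
\]
Now \eqref{product} follows from $(1+v_j/k)^k\ge1+v_j$ and $\prod_j(1-v_j^2)\ge1-\sum_jv_j^2$. Taking logarithms gives the second assertion.
\end{proof}

\subsubsection{Asymptotic control: small weights and the Ingster filter}

We use the continuity theorem for Laplace transforms \cite{Cu}: if $\E e^{sX_n}\to e^{s^2/2}$ for all $s\in[-1,1]$, then the distribution functions of the $X_n$ converge to $\Phi$. The convergence is uniform because $\Phi$ is continuous.

\begin{proposition}\label{p:gauss}
Let the filter depend on $\eps$, with $\omega_0=o(1)$. Then
\begin{align}
\ln\E_\theta e^{sT}&=s^2/2+s\,h(\theta)+o(1)&&\text{uniformly for bounded $s$ and $h(\theta)$},\label{cumulant}\\
\Prob_\theta(\Psi=0)&=\Phi\big(t_{1-\alpha}-h(\theta)\big)+o(1)&&\text{uniformly in }\theta.\label{power}
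\end{align}
\end{proposition}

\begin{proof}
For bounded $s$, the logarithm of the $j$th factor in \eqref{laplace} is
\[
s^2\omega_j^2+s\omega_jx_j+\mathcal O\big(\omega_0(\omega_j^2+\omega_jx_j)\big).
\]
Summing over $j$ gives \eqref{cumulant}. Hence $T-h$ is asymptotically $\mathcal N(0,1)$ along every sequence $(\eps_n,\theta_n)$ with $\eps_n\to0$ and $h$ bounded. The case $\theta_n=0$ shows that $q\to t_{1-\alpha}$, and \eqref{power} follows along all these sequences. If instead $h\to\infty$, both sides of \eqref{power} tend to $0$, by \eqref{product}. Every sequence has a subsequence of one of the two kinds.
\end{proof}

The next fact is the usual convexity argument of \cite{IS,ISS}.

\begin{proposition}\label{p:convex}
For the Ingster filter \eqref{ingster}, $h(\theta)\ge h(\bar\theta)=u_\eps$ for all $\theta\in\Theta_a(r_\eps)$.
\end{proposition}

\begin{proof}
Both constraints defining $\Theta_a(r_\eps)$ are linear in $x$. If $x=x(\theta)\in l^2$, it follows that $\|\bar x+t(x-\bar x)\|^2\ge\|\bar x\|^2$ for $0\le t\le1$. Differentiating at $t=0$ gives $\langle\bar x,x\rangle\ge\|\bar x\|^2$, which is the claim. For general $\theta$, delete the coordinates beyond $n$ and add $\sum_{j>n}\theta_j^2$ to $\theta_1^2$. The new sequence lies in $\Theta_a(r_\eps)$, since $a_1\le a_j$, and its value of $h$ tends to $h(\theta)$ as $n\to\infty$.
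\end{proof}

\section{The non-asymptotic and asymptotic theorems}\label{s:results}

\subsection{General results}

We begin with Theorem 4.1 of \cite{MS}. Its proof needs only Propositions \ref{p:lower} and \ref{p:product}, applied to finitely supported sequences.

\begin{thm}[Non-asymptotic framework]\label{t:1}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $c$, $C$, $K$ be given by \eqref{c}, \eqref{C}, \eqref{K}. In the model \eqref{model}, for every $\eps>0$,
\[
\sup_{D\in\N}\big[c^2V_D\wedge a_D^{-2}\big]\ \le\ \tilde r_\eps^2\ \le\ \inf_{D\in\N}\big[KV_D+a_{D+1}^{-2}\big]\ \le\ \inf_{D\in\N}\big[C^2V_D+a_D^{-2}\big].
\]
\end{thm}

\begin{proof}
{\bf Lower bound.} Let $r^2<c^2V_D\wedge a_D^{-2}$. Take $\theta_j=r\sigma_j^2/V_D$ for $j\le D$ and $\theta_j=0$ otherwise. Then $\|\theta\|=r$ and $\sum_ja_j^2\theta_j^2\le a_D^2r^2\le1$, so $\theta\in\Theta_a(r)$. Moreover $\|x\|=r^2/V_D<c^2$. Proposition \ref{p:lower} and \eqref{c} give $\Risk(r)>\beta$, and so $\tilde r_\eps\ge r$.

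{\bf Upper bound.} Let $r^2>KV_D+a_{D+1}^{-2}$. Take the spectral cut-off filter, $\omega_j=\sigma_j^2/(\sqrt2\,V_D)$ for $j\le D$ and $\omega_j=0$ otherwise. For $\theta\in\Theta_a(r)$,
\[
\sqrt2\,h(\theta)=\frac1{V_D}\sum_{j\le D}\theta_j^2\ \ge\ \frac{r^2-a_{D+1}^{-2}}{V_D}>K .
\]
Proposition \ref{p:product} gives $\tilde r_\eps\le r$.

{\bf Comparison of the constants.} Let $f,g,d$ be the three summands of \eqref{C}, in that order. Then $g\ge f$, and $d\ge1$ because $\alpha\wedge\beta<1/2$. Choose $\lambda=g/(g+d)$ and $k=g/f$ in \eqref{K}. Then
\[
\frac1\lambda+\frac1k=\frac Cg,\qquad 2\ell_\alpha\le g^2,\qquad 2k\ell_\beta=gf,\qquad \ln\frac1{1-\lambda^2}\le\frac{\lambda^2}{1-\lambda^2}\le\frac g{2d}\le gd .
\]
Hence $K\le(C/g)\,g(g+f+d)=C^2$.
\end{proof}

Next comes Theorem 4.2 of \cite{MS}.

\begin{thm}[Asymptotic framework]\label{t:2}
Let $\alpha\in\,]0,1[$ and $0<r_\eps\le1/a_1$, and let $u_\eps$ and $\omega_{0,r_\eps}$ be given by \eqref{extremal} and \eqref{ingster}. In the model \eqref{model}, the following hold as $\eps\to0$.
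\begin{enumerate}
\item[\rm(a)] If $u_\eps=o(1)$, then $\Risk(r_\eps)=1-\alpha+o(1)$.
\item[\rm(b)] If $u_\eps=\mathcal O(1)$ and $\omega_{0,r_\eps}=o(1)$, then $\Risk(r_\eps)=\Phi(t_{1-\alpha}-u_\eps)+o(1)$.
\item[\rm(c)] If $u_\eps\to\infty$, then $\Risk(r_\eps)=o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $u=u_\eps$. We use the Ingster filter, and the density $L$ that Proposition \ref{p:lower} attaches to $\bar\theta$. Thus $h\ge u$ on $\Theta_a(r_\eps)$ by Proposition \ref{p:convex}, and $\E_0L^2\le e^{u^2}$. Part (a) follows from Proposition \ref{p:lower} and \eqref{trivial}, part (c) from \eqref{product}, and the upper bound in (b) from \eqref{power}.

For the lower bound in (b), put $M=e^{uT-u^2/2}$. The law of $T$ does not depend on the signs of the $\theta_j$, so it is the same under $\Prob_\pi$ as under $\Prob_{\bar\theta}$. By \eqref{cumulant}, with $(s,h)=(u,u)$ and with $(s,h)=(2u,0)$, both $\E_0LM=\E_{\bar\theta}M$ and $\E_0M^2$ equal $e^{u^2}+o(1)$. Therefore
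\begin{equation}\label{square}
\E_0(L-M)^2\le e^{u^2}-2e^{u^2}+e^{u^2}+o(1)=o(1).
\end{equation}
Let $\psi$ be any $\alpha$-level test. Since $M$ is increasing in $T$, we have $(M-e^{uq-u^2/2})(\Psi-\psi)\ge0$ pointwise. As $\E_0\Psi=\alpha\ge\E_0\psi$, this gives the Neyman--Pearson inequality $\E_0M(\Psi-\psi)\ge0$. Consequently,
\[
\sup_{\theta\in\Theta_a(r_\eps)}\E_\theta(1-\psi)\ \ge\ \E_\pi(1-\Psi)+\E_0L(\Psi-\psi)\ \ge\ \Prob_{\bar\theta}(\Psi=0)-\E_0|L-M| .
\]
The right-hand side does not depend on $\psi$. By \eqref{power} and \eqref{square}, it equals $\Phi(t_{1-\alpha}-u)+o(1)$.
\end{proof}

We add two comments on these statements.
\begin{itemize}
\item The choice $k=1$, $\lambda=1/2$ gives the simple bound $K\le6\ln\frac1{\alpha\beta}+1$. For $\alpha=\beta=0.05$, the choice $k=1$, $\lambda=0.85$ gives $K<29$, whereas $C^2>72$. The parameter $k$ is there to secure $K\le C^2$ when $\alpha$ is much smaller than $\beta$.
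\item The test in Theorem \ref{t:2} has level exactly $\alpha$ for each $\eps$. Part (c) holds in the non-asymptotic form $\Risk(r_\eps)\le\frac2{\sqrt3\,\alpha}\exp\big(-u_\eps/(3\sqrt2)\big)$.
\end{itemize}

\begin{remark}\label{r:constants}
Theorem 4.1 of \cite{MS} is printed with $c$ and $C$ where we have $c^2$ and $C^2$. These are constants for the radius, not for its square. Indeed, $c^2$ is the constant of \cite[Proposition 1]{LLM}, and it is the one required by the computation in \cite[Section 3.1.1]{MS}. Without the squares both inequalities fail, even for $b_j\equiv1$ and $\eps=1$.

For the upper bound, take $\beta=1/2$, $a_1=1/t_{1-\alpha}$, $a_2=1$, and let $\alpha\to0$. By the Neyman--Pearson lemma, an $\alpha$-level test misses the signal $(r,0,0,\dots)$ with probability at least $\Phi(t_{1-\alpha}-r)$. So $\tilde r_\eps^2\ge t_{1-\alpha}^2$, which is equivalent to $2\ell_\alpha$. But $CV_2+a_2^{-2}$ is only of order $\sqrt{\ell_\alpha}$.

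For the lower bound, fix $\alpha$, take $\beta=1-\alpha-\delta$, $a_1=1$, $a_2=\delta^{-1/2}$, and let $\delta\to0$. The power of $\mathbf 1\{|Z_1|>t_{1-\alpha/2}\}$ is an increasing function of $\theta_1^2$, with value $\alpha$ and positive derivative at $0$. On $\Theta_a(r)$ we have $\theta_1^2\ge r^2-\delta$, so $\tilde r_\eps^2$ is at most a constant times $\delta$. But $cV_1\wedge a_1^{-2}$ is of order $\sqrt\delta$.

The condition $\alpha+\beta<1$ is used in the derivation in \cite{MS}, although it is not repeated in the statement there. It excludes only the case $\tilde r_\eps=0$.
\end{remark}

\subsection{From the separation radius to the separation rate}

In \cite[Proposition 4.1]{MS}, the lower and upper bounds are shown to be of the same order under conditions on the ratios $a_{D-1}/a_D$ and $b_{D-1}/b_D$. With $a_{D+1}$ in the upper bound, no condition is needed. For related descriptions by Kolmogorov widths in the direct model, see \cite{WW,LN}.

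\begin{proposition}
Let $\rho_\eps^2=\sup_{D\in\N}[V_D\wedge a_D^{-2}]$. If $\alpha+\beta<1$, then for every $\eps>0$,
\[
(c^2\wedge1)\,\rho_\eps^2\le\tilde r_\eps^2\le(K+1)\,\rho_\eps^2 .
\]
Moreover, $\rho_\eps$ is the minimax separation rate: $\Risk(r_\eps)$ tends to $1-\alpha$ if $r_\eps/\rho_\eps\to0$, and to $0$ if $r_\eps/\rho_\eps\to\infty$.
\end{proposition}

\begin{proof}
The lower bound is immediate from Theorem \ref{t:1}. Put $V_0=0$, and let $D\ge0$ be the smallest integer with $V_{D+1}>a_{D+1}^{-2}$. Then $V_D\le\rho_\eps^2$ and $a_{D+1}^{-2}\le\rho_\eps^2$. Also $\tilde r_\eps^2\le KV_D+a_{D+1}^{-2}$, by Theorem \ref{t:1} if $D\ge1$, and because $\tilde r_\eps\le1/a_1$ if $D=0$. This proves the upper bound. The last assertion follows from \eqref{trivial} and the two bounds, since $\beta\in\,]0,1-\alpha[$ is arbitrary and $\rho_\eps$ does not depend on it.
\end{proof}

As an illustration, take a mildly ill-posed problem, with $a_j\asymp j^{s}$ and $b_j\asymp j^{-t}$ for some $s,t>0$. Then $V_D\asymp\eps^2D^{2t+1/2}$. Balancing this against $D^{-2s}$ gives the known rate $\rho_\eps\asymp\eps^{2s/(2s+2t+1/2)}$ as $\eps\to0$.

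\section{Conclusions}\label{s:concl}

Both approaches to minimax signal detection follow from the second moment of the likelihood ratio and the identity \eqref{laplace}. The values of \eqref{laplace} at $s$ and $-s/k$ give the non-asymptotic upper bound. Its limit for small weights gives the Gaussian shape of the error, and its values at $u_\eps$ and $2u_\eps$ show that no test does asymptotically better. As in \cite{MS}, the filters depend on the ellipsoid. We have not considered adaptation, nor $l_p$-bodies with $p<2$, for which the convexity used in Proposition \ref{p:convex} fails.

\end{document}
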